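# A Short Convergence Proof for a Modified Dai–Liao Conjugate Gradient Method Based on a Scalar Hessian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the MSMDL conjugate gradient method of Ivanov et al., with backtracking line search, converges globally for uniformly convex functions whose gradient is Lipschitz continuous near the initial level set. The published proof relies on a bound for the Dai–Liao parameter, and the derivation of that bound contains an invalid step. The proof given here needs no such bound. If the step lengths tended to zero, the scalar Hessian approximation would have to be bounded and also grow faster than any geometric sequence. The same estimate gives R-linear convergence under the same assumptions. A quadratic in two variables shows that the companion BB1DL method, as published, can fail to converge to the minimizer.

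## 1. Introduction and Overview of Earlier Results

We consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

with a uniformly convex objective $f$ and gradient $g=\nabla f$. A line search method generates the points $x_{k+1}=x_k+\alpha_kd_k$. We write

$$f_k=f(x_k),\qquad g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$

The Dai–Liao (DL) conjugate gradient (CG) methods [2] use the directions

$$d_0=-g_0,\qquad d_k=-g_k+\frac{g_k^Ty_{k-1}-t_k\,g_k^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}\,s_{k-1}\quad(k\ge1). \tag{2}$$

Rules for the parameter $t_k$ are reviewed in [3, 4]. Hager and Zhang [5, 6] showed that $t_k=\theta\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$ gives sufficient descent when $\theta>1/4$. Later rules, such as that of Lotfi and Hosseini [7], use this value as a lower safeguard.

Ivanov et al. [1] combined the safeguard with the MSM method [8], a variant of the accelerated gradient method of [9] that approximates the Hessian by $\gamma_kI$. They called the result MSMDL. Their main theorem [1, Theorem 1] states that $\liminf\|g_k\|=0$ for uniformly convex $f$. We know of no proof other than the one in [1].

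That proof follows the pattern of [2]: bound $t_k$, deduce a bound on $\|d_k\|/\|g_k\|$, and apply a Zoutendijk-type lemma. However, the estimate of $t_k$ in [1, (55)] replaces the denominator $(g_k^Ts_{k-1})^2$ by $\|g_k\|^2\|s_{k-1}\|^2$, which uses the Cauchy–Schwarz inequality in the wrong direction. The proofs of Theorems 2 and 3 of [1] depend on the same step.

We study the step lengths instead. The contributions are as follows.

1. Theorem 1 of [1] is proved under its original assumptions, from two short lemmas. The proof uses no bound on $t_k$, no lower bound on $\gamma_k$, no Zoutendijk-type lemma and no second derivatives.
2. Under the same assumptions, a few more lines give the linear rate stated in [1, Theorem 3].
3. Theorem 2 of [1], on the Barzilai–Borwein variant BB1DL, is shown to be false as stated.

Several ingredients are classical. The two inequalities in Lemma 1 come from [5, 6] and [2], and its identity is the equation from which [1] derives the method. The backtracking estimate (13) is standard, and (14) has the form of Goldstein's lower inequality [10]. That occasional good steps suffice for convergence is familiar from spacer steps [11] and restarted CG methods [12]. What we add is that the update of $\gamma_k$ forces such steps to occur.

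Section 2 recalls the method, and Section 3 proves its convergence. Section 4 contains the counterexample, and Section 5 concludes.

## 2. The Dai–Liao CG Method with the MSM Acceleration Parameter

Fix $\beta\in(0,1)$, $\sigma\in(0,1/2)$ and $\theta>1/4$. The step length $\alpha_k$ is the first number $\alpha$ in the list $1,\beta,\beta^2,\dots$ for which

$$f(x_k+\alpha d_k)\le f_k+\sigma\alpha\,g_k^Td_k. \tag{3}$$

Put $\lambda_k=1+\alpha_k-\alpha_k^2\in[1,5/4]$. Starting from $\gamma_0=1$, the acceleration parameter is updated by

$$\tilde\gamma_{k+1}=2\gamma_k\,\frac{\gamma_k(f_{k+1}-f_k)+\alpha_k\lambda_k\|g_k\|^2}{\alpha_k^2\lambda_k^2\|g_k\|^2},\qquad
\gamma_{k+1}=\begin{cases}\tilde\gamma_{k+1},&\tilde\gamma_{k+1}>0,\\ 1,&\text{otherwise.}\end{cases} \tag{4}$$

Thus $\gamma_{k+1}>0$ and $\gamma_{k+1}\ge\tilde\gamma_{k+1}$. The MSMDL direction is (2) with

$$t_k=\max\Big\{\tau_k,\ \theta\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\Big\},\qquad
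\tau_k=\frac{(\nu_k/\gamma_k-1)\|g_k\|^2\,s_{k-1}^Ty_{k-1}+(g_k^Ty_{k-1})(g_k^Ts_{k-1})}{(g_k^Ts_{k-1})^2}. \tag{5}$$

In [1], the factor $\nu_k$ is $\lambda_k$. This depends on $\alpha_k$, which is computed only after $d_k$, so an implementation would naturally use $\lambda_{k-1}$ or $1$. We cover all three readings by allowing any

$$1\le\nu_k\le\max\{\lambda_{k-1},\lambda_k\}. \tag{6}$$

An *MSMDL sequence* is any sequence satisfying these rules.

If $g_k^Ts_{k-1}=0$, then $\tau_k$ is undefined, but $d_k$ does not depend on $t_k$. In that case we let $t_k$ be the second entry of the maximum. If $g_k=0$, the method has found the minimizer, so we assume that $g_k\ne0$ for all $k$.

## 3. Convergence Analysis

The hypotheses are those of [1, Theorem 1].

**Assumption 1.**

1. The level set $\mathcal M=\{x: f(x)\le f_0\}$ is bounded.
2. In a neighborhood of $\mathcal M$, the function $f$ is differentiable and $g$ is Lipschitz continuous with constant $L$.
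3. The function $f$ is uniformly (strongly) convex, with modulus $\eta>0$.

The set $\mathcal M$ is then convex and compact, and it contains the unique minimizer $x^*$. Put $f^*=f(x^*)$. For $u,v\in\mathcal M$,

$$\frac\eta2\|v-u\|^2\le f(v)-f(u)-g(u)^T(v-u)\le\frac L2\|v-u\|^2. \tag{7}$$

In particular, $\eta\le L$. When $x_k,x_{k+1}\in\mathcal M$, we also have

$$s_k^Ty_k\ge\eta\|s_k\|^2,\qquad \|y_k\|\le L\|s_k\|. \tag{8}$$

Lemma 1 shows that each direction is a descent direction. Hence the line search terminates and the iterates stay in $\mathcal M$.

**Lemma 1.** *Let Assumption 1 hold, and put $c=1-1/(4\theta)$ and $C=1+L/\eta+\theta L^2/\eta^2$. For every $k$,*

$$g_k^Td_k\le-c\|g_k\|^2, \tag{9}$$

*and at least one of the following holds:*

$$\text{(a)}\ \ \|d_k\|\le C\|g_k\|;\qquad\qquad\text{(b)}\ \ k\ge1\ \text{ and }\ g_k^Td_k=-\frac{\nu_k}{\gamma_k}\|g_k\|^2 .$$

*Proof.* For $k=0$, (9) and (a) are clear. For $k\ge1$, write $s=s_{k-1}$, $y=y_{k-1}$ and $w=(g_k^Ts/s^Ty)\,y$. By (2),

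$$g_k^Td_k=-\|g_k\|^2+g_k^Tw-t_k\frac{(g_k^Ts)^2}{s^Ty}. \tag{10}$$

Since $t_k\ge\theta\|y\|^2/s^Ty$, the last two terms sum to at most $g_k^Tw-\theta\|w\|^2\le\|g_k\|^2/(4\theta)$. This proves (9).

If $t_k=\tau_k$, substituting (5) into (10) gives (b). Otherwise $t_k=\theta\|y\|^2/s^Ty\le\theta L^2/\eta$. Then (2) and (8) give $\|d_k\|\le(1+(L+t_k)/\eta)\|g_k\|\le C\|g_k\|$. □

The second lemma describes a short step. Put

$$\kappa=\frac{\beta(1-\sigma)\eta}{L}\in(0,1),\qquad \delta=\min\Big\{\kappa^2,\ \frac{2\kappa c}{\eta C^2}\Big\}.$$

**Lemma 2.** *Let Assumption 1 hold. If $\alpha_k<\delta$, then (b) holds and*

$$\gamma_k\le\frac5{4c}, \tag{11}$$

$$\frac{\gamma_{k+1}}{\gamma_k}\ge\frac{2\big(\lambda_k-(1-\kappa)\nu_k\big)}{\alpha_k\lambda_k^2}. \tag{12}$$

*Proof.* Since $\alpha_k<1$, condition (3) holds at $\alpha_k$ and fails at $\alpha_k/\beta$. By continuity, it holds with equality at some $a\in[\alpha_k,\alpha_k/\beta)$. Then $x_k+ad_k\in\mathcal M$, and the upper bound in (7) gives $(1-\sigma)|g_k^Td_k|\le\frac L2a\|d_k\|^2$. Therefore

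$$\frac\eta2\,\alpha_k\|d_k\|^2\ge\kappa\,|g_k^Td_k|. \tag{13}$$

If (a) held, then (13) and (9) would give $\alpha_k\ge2\kappa c/(\eta C^2)\ge\delta$. So (b) holds. Comparing (b) with (9) gives $\gamma_k\le\nu_k/c$, which implies (11).

Finally, the lower bound in (7), together with (13) and (b), gives

$$f_{k+1}-f_k\ge(1-\kappa)\,\alpha_kg_k^Td_k=-(1-\kappa)\frac{\alpha_k\nu_k}{\gamma_k}\|g_k\|^2. \tag{14}$$

Inserting this into (4) proves (12). □

**Theorem 1.** *Under Assumption 1, every MSMDL sequence satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\alpha_k\to0$. Then $\lambda_k\to1$ and $\nu_k\to1$, and Lemma 2 applies for all large $k$. By (12), $\gamma_{k+1}/\gamma_k\to\infty$, which contradicts (11). Hence $\alpha_k$ is bounded away from zero along a subsequence. By (3) and (9),

$$\sigma c\sum_{k\ge0}\alpha_k\|g_k\|^2\le f_0-f^*<\infty,$$

so $g_k\to0$ along that subsequence. □

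This completes the proof of the main theorem. Lemma 2 also yields a rate.

**Theorem 2.** *Under Assumption 1, every MSMDL sequence satisfies*

$$f_k-f^*\le q^{\lfloor k/3\rfloor}(f_0-f^*),\qquad q=1-2\eta\sigma c\delta\in(0,1).$$

*Consequently, $\|x_k-x^*\|\le pr^k$ with $r=q^{1/6}$ and some $p>0$, and $g_k\to0$.*

*Proof.* We have $q\in(0,1)$ because $0<2\eta\sigma c\delta\le4\sigma\kappa c^2/C^2$ and $C>2$.

Put $\omega_k=\alpha_k|g_k^Td_k|/\|g_k\|^2$, so that $\omega_k\ge c\alpha_k$ by (9). Suppose that $\omega_{k-1},\omega_k,\omega_{k+1}$ are all less than $c\delta$. Then $\alpha_{k-1},\alpha_k,\alpha_{k+1}<\delta$. By (6), $\nu_k\le1+\delta\le1+\kappa$, so

$$\lambda_k-(1-\kappa)\nu_k\ge\kappa^2\ge\delta .$$

By (b), $\gamma_k/\alpha_k=\nu_k/\omega_k>1/(c\delta)$. Thus (12) gives

$$\gamma_{k+1}>\frac{2}{c\lambda_k^2}\ge\frac{32}{25c}>\frac5{4c},$$

contrary to (11) at the index $k+1$.

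Any three consecutive indices therefore include some $j$ with $\omega_j\ge c\delta$. The lower bound in (7), with $v=x^*$, implies $\|g_j\|^2\ge2\eta(f_j-f^*)$. Hence, by (3),

$$f_{j+1}-f^*\le f_j-f^*-\sigma c\delta\|g_j\|^2\le q\,(f_j-f^*).$$

Since $f_k$ decreases, the first claim follows. The others follow from $\frac\eta2\|x_k-x^*\|^2\le f_k-f^*$ and $\|g_k\|\le L\|x_k-x^*\|$. □

## 4. A Counterexample for the BB1DL Method

The BB1DL method, as defined in [1, (14) and (30)], replaces $\nu_k/\gamma_k$ in (5) by

$$\mu_k=\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}.$$

Lemma 1 remains valid with this replacement, but Theorem 1 does not. We take the values $\sigma=10^{-4}$, $\beta=0.8$ and $\theta=0.26$ from the experiments in [1].

**Theorem 3.** *Let $h=10^{10}$, $N=10^5$, $H=h\operatorname{diag}(1,N)$, $f(x)=\frac12x^THx$ and $x_0=(N,1)^T$. With the parameters above, the BB1DL iterates in exact arithmetic satisfy $\|g_k\|^2\ge hf_0>0$ for all $k$.*

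*Proof.* Here $\eta=h$, $L=hN$, $c=1/26$, $C<h$ and $\mu_k\in[h,hN]$. Put $e_k=d_k/|g_k^Td_k|$ and $\|v\|_H=(v^THv)^{1/2}$.

By (9), the exact minimizing step satisfies

$$\alpha_k^*=\frac{|g_k^Td_k|}{\|d_k\|_H^2}\le\frac1{hc}.$$

Condition (3) is equivalent to $\alpha\le2(1-\sigma)\alpha_k^*$. So the unit step is rejected, and

$$\rho_k:=g_{k+1}^Te_k=\alpha_k/\alpha_k^*-1\in(0.5,\ 0.9998].$$

In particular, $g_{k+1}\neq0$ and $\tau_{k+1}$ is defined.

Since $t_{k+1}\ge\tau_{k+1}$, (10) gives $g_{k+1}^Td_{k+1}\le-h\|g_{k+1}\|^2$. This excludes (a), so $g_{k+1}^Td_{k+1}=-\mu_{k+1}\|g_{k+1}\|^2$. As $d_{k+1}+g_{k+1}$ is a multiple of $e_k$, it follows that

$$e_{k+1}=-\frac{1-1/\mu_{k+1}}{\rho_k}\,e_k-\frac{g_{k+1}}{\mu_{k+1}\|g_{k+1}\|^2}. \tag{15}$$

Exact minimization along $e_k$ lowers $f$ by $1/(2\|e_k\|_H^2)$, so $f_k-f_{k+1}$ is at most this number. Direct calculation gives $f_0\|e_0\|_H^2=(N+1)^2/(8N)\ge N/8$.

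We prove by induction that $\|e_k\|_H\ge1.0001^k\|e_0\|_H$. If this holds up to the index $k$, then

$$f_0-f_{k+1}\le\frac{4f_0}{N}\sum_{j\ge0}1.0001^{-2j}<\frac{f_0}2,
\qquad\text{so}\qquad\|g_{k+1}\|^2\ge2hf_{k+1}\ge hf_0. \tag{16}$$

The last term in (15) therefore has $H$-norm at most

$$\frac{\sqrt{hN}}{h\|g_{k+1}\|}\le\frac1h\sqrt{\frac N{f_0}}\le\frac3h\|e_k\|_H .$$

Consequently,

$$\|e_{k+1}\|_H\ge\Big(\frac{1-1/h}{0.9998}-\frac3h\Big)\|e_k\|_H\ge1.0001\,\|e_k\|_H .$$

The induction is complete, so (16) holds for all $k$. Also $\|g_0\|^2\ge2hf_0$. □

**Remark 1.** In this example, $\mu_k$ stays between two positive constants. Such bounds on $\nu_k/\gamma_k$ are therefore not enough to prove Theorem 1. A proof must use more about the update (4), as Lemma 2 does.

## 5. Conclusion

Under Assumption 1, a short MSMDL step can occur only when $\gamma_k\le5/(4c)$, while a run of short steps drives $\gamma_k$ above that bound. This proves the global convergence theorem of [1] and its linear rate without estimating the DL parameter. The BB1DL rule has no such feedback, and in its published form it can stall on a strongly convex quadratic.
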